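# A SHORT PROOF OF THE $O(nm\log^2 n)$ BOUND FOR THE CONVEX INVERSE SPANNING-TREE PROBLEM

Claude

*Autonomous unpublished manuscript*

Given a spanning tree of a simple graph with $n$ nodes, $m$ edges, and integer weights, the convex inverse spanning-tree problem asks for new integer weights, of least total deviation cost, under which the tree is minimum. Hochbaum (2003) solved it in $O(nm\log^2 n)$ time plus $O(n)$ one-variable minimizations of sums of the cost functions. We give a short proof of this result. Dyadic intervals of depth replace the heavy-path construction, and a search for the median of the optimal solution replaces the parametric minimum cut algorithm. The only result that the proof assumes is the dynamic tree data structure.

*Subject classifications:* Networks/graphs: flow algorithms, tree algorithms. Programming: integer, convex.

## 1. INTRODUCTION

An inverse optimization problem starts from a feasible solution and seeks the cheapest change of the data that makes this solution optimal. Here the solution is a spanning tree $T\subseteq E$ of a simple graph with $n\ge2$ nodes, $m=|E|$ edges, and integer weights $c_j$. Changing the weight of edge $j$ to $x_j$ costs $f_j(x_j-c_j)$, where $f_j$ is convex and has a minimum at $0$.

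For $i\in E\setminus T$, let $P_i$ be the path in $T$ joining the ends of $i$. The tree is minimum exactly when no such $i$ is lighter than an edge of $P_i$. With $l=\min_j c_j$, $u=\max_j c_j$, and $C=u-l$, the problem is

$$
\begin{aligned}
\text{(IST)}\qquad \text{Min}\ \ &\sum_{j\in E} f_j(x_j-c_j)\\
\text{subject to}\ \ &x_i\ge x_j \qquad \forall\, i\in E\setminus T,\ j\in P_i,\\
&l\le x_j\le u,\ \ x_j \text{ integer}\qquad \forall\, j\in E.
\end{aligned}
$$

Nothing is gained by raising a tree edge or lowering any other edge. As in Hochbaum (2003), we therefore use the one-sided convex costs

$$
g_j(t)=\begin{cases} f_j(\min\{t-c_j,0\}) & \text{if } j\in T,\\ f_j(\max\{t-c_j,0\}) & \text{if } j\in E\setminus T.\end{cases}
$$

**Definition 1.** A *minimization* finds the least integer minimizer, in a given interval, of a sum of some of the functions $g_j$.

Arithmetic operations, comparisons, and evaluations of a single $f_j$ take unit time. Logarithms in run times are taken to be at least 1.

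**Theorem 1.1.** *IST can be solved in $O(nm\log^2 n)$ time plus the time for fewer than $2n$ minimizations.*

This is the main theorem of Hochbaum (2003). Her $\lambda^*$-step is a minimization of this kind, and she charges $O(\log C)$ for it. Under that convention the run time is $O(nm\log^2 n+n\log C)$. She also writes the first term as $mn\log n\log(n/\log n)$, which has the same order.

### 1.1. Prior Research

Sokkalingam et al. (1999) treated absolute, weighted absolute, and maximum deviations. Ahuja and Orlin (2000) accelerated the first case by introducing auxiliary nodes for subpaths of $T$.

Hochbaum's proof for general convex costs, the simplest we know of, has three layers. First, the constraints are compressed by a heavy-path decomposition with several families of auxiliary variables. Next, the algorithm of Hochbaum and Queyranne (2003) reduces the compressed problem to finding all breakpoints of a parametric minimum cut. Finally, a parametric algorithm, either pseudoflow or that of Gallo et al. (1989) adapted by the methods of Ahuja et al. (1994), is used with a bound on path length in place of the number of nodes. The last two layers rest on the analyses in those earlier works. Beines et al. (2024) have a simpler parametric algorithm, but its bound is quadratic in the number of nodes and does not give Theorem 1.1.

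We prove every step except the dynamic tree bound, but most of the ideas are known:

- Lemma 3.1 is the reduction of Picard (1976), and Lemma 3.2 is the threshold theorem of Hochbaum and Queyranne (2003).
- Dyadic intervals are standard. Hochbaum (2003) uses them within heavy paths. She also uses the path-length bound in Lemma 5.1, which goes back to work on bipartite flows (Gusfield et al. 1987).
- Lemma 5.1 uses augmenting paths with distance labels (Ahuja and Orlin 1991), keeping the labels between problems as Gallo et al. (1989) do.
- Racing a forward computation against a backward one, as in Lemma 5.2, is due to Gallo et al. (1989). Gusfield and Martel (1992) extended their results to parameter values arriving in any order, including binary search.

### 1.2. Main Contributions

The contribution is a shorter route to Theorem 1.1, based on two simplifications.

1. **One family of auxiliary variables suffices.** We cut the paths of $T$ at dyadic depths. A suitable shift of the depths leaves fewer than $2n$ pieces, so no decomposition of the tree is needed.

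2. **The recursion is independent of the flow algorithm.** Each call searches one fixed graph for the median of the optimal solution. The parts discarded on the way have at most half as many core nodes (defined in §3), so they can be solved from scratch. No graph is contracted, no flow or label passes between calls, and the run time is a geometric series.

Section 2 fixes notation, and §§3–6 prove Theorem 1.1. Section 7 derives the strongly polynomial cases and two refinements. Hochbaum's separate algorithms for the unweighted $L_1$ and $L_\infty$ norms are not reproved here.

## 2. PRELIMINARIES

Let $D=(V,A)$ be a directed graph of *size* $M=|V|+|A|$, with a convex function $g_v$ at each node. The convex cost closure problem is

$$
\begin{aligned}
\text{(CCC)}\qquad \text{Min}\ \ &\sum_{v\in V} g_v(x_v)\\
\text{subject to}\ \ &x_v\ge x_{v'}\qquad \forall\,(v,v')\in A,\\
&l\le x_v\le u,\ \ x_v\text{ integer}\qquad \forall\, v\in V.
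\end{aligned}
$$

A set of nodes is *closed* if no arc enters it. For node weights $w$, write $w(X)=\sum_{v\in X}w(v)$. Unions and intersections of closed sets are closed, and $w(X\cup Y)+w(X\cap Y)=w(X)+w(Y)$. Hence, among the closed sets of minimum weight, there is a *least* one, contained in all the others.

A *flow* is any nonnegative vector on the arcs. The *excess* $\mathrm{ex}(v)$ is $w(v)$ plus the flow into $v$ minus the flow out of $v$. The *residual graph* contains every arc of $A$, with infinite capacity, and the reverse of every arc carrying positive flow, with that flow as capacity. A flow is *final* for $w$ if no residual path leads from positive excess to negative excess.

**Dynamic trees** (Sleator and Tarjan 1983). A forest on at most $M$ nodes, whose arcs point toward the roots and carry real values, can be stored in $O(M)$ space so that each of the following takes $O(\log M)$ time:

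- find the root of a node;
- link a root to a node of another tree, or cut an arc;
- read the value of an arc;
- find a minimum value on the path from a node to its root, or add a constant to all values on that path.

## 3. THE CLOSURE PROBLEM ASSOCIATED WITH A THRESHOLD

**Lemma 3.1.** *Given a final flow for $w$, let $H$ be the set of nodes that have negative excess or can reach such a node in the residual graph. Then $H$ is the least closed set of minimum weight.*

**Proof.** For a closed set $X$,

$$
w(X)=\mathrm{ex}(X)+(\text{flow leaving }X)\ \ge\ \sum_{v\in V}\min\{\mathrm{ex}(v),0\}.
$$

A set is closed and attains equality exactly when no residual arc enters it, it contains every node of negative excess, and it contains no node of positive excess. The set $H$ has these three properties, and any set with the first two contains $H$. □

For each integer $\lambda$ with $l\le\lambda<u$, put $w_\lambda(v)=g_v(\lambda+1)-g_v(\lambda)$. By convexity, $w_\lambda$ is nondecreasing in $\lambda$. Let $H_\lambda$ be the least closed set of minimum weight for $w_\lambda$.

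**Lemma 3.2.** *CCC has a componentwise least optimal solution $x^*$, and $H_\lambda=\{v:x^*_v>\lambda\}$ for every $\lambda$.*

**Proof.** We first show that the sets are nested. Let $Z=H_{\lambda+1}\setminus H_\lambda$. Since $H_\lambda\cup Z$ is closed, $w_\lambda(Z)\ge0$, and hence $w_{\lambda+1}(Z)\ge 0$. The closed set $H_{\lambda+1}\setminus Z$ therefore also has minimum weight for $w_{\lambda+1}$, so $Z=\emptyset$.

For an integer vector $x$ within the bounds, let $X_\lambda=\{v:x_v>\lambda\}$. The vector is feasible exactly when every $X_\lambda$ is closed, and its cost is

$$
\sum_{v\in V} g_v(l)+\sum_{\lambda=l}^{u-1}w_\lambda(X_\lambda).
$$

By nesting, some vector $x^*$ has $X_\lambda=H_\lambda$ for all $\lambda$. It minimizes every term. Any optimal $x$ must then do the same, so $X_\lambda\supseteq H_\lambda$ for all $\lambda$, and $x\ge x^*$. □

**Definition 2.** A *level* is a nonempty set of the form $\{v:x_v^*=t\}$. A *core* is a set of nodes that meets every arc and every level. A *slice* is a triple $(W,a,b)$, with integers $l\le a\le b\le u$, such that $W=\{v:a\le x^*_v\le b\}$ is nonempty.

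**Lemma 3.3.** *Let $(W,a,b)$ be a slice.*

*(i) The restriction of $x^*$ to $W$ is the least optimal solution of CCC on the induced graph $D[W]$ with bounds $a,b$.*

*(ii) The least integer minimizer $\mu$ of $\sum_{v\in W}g_v$ on $[a,b]$ satisfies $\min_{v\in W} x^*_v\le\mu\le\max_{v\in W} x^*_v$.*

**Proof.** Outside $W$, every value of $x^*$ is below $a$ or above $b$. Thus any feasible solution of the smaller problem, extended by $x^*$, is feasible for the whole problem. This gives (i).

For (ii), apply Lemma 3.2 to the smaller problem. If all its values exceed $\mu$, then $H_\mu=W$. This is impossible, since $w_\mu(W)\ge0=w_\mu(\emptyset)$. If all are below $\mu$, then $H_{\mu-1}=\emptyset$. This is also impossible, since $w_{\mu-1}(W)<0$. □

## 4. THE REFORMULATION WITH DYADIC SEGMENTS

Root $T$ anywhere, fix an integer *shift* $\sigma$, and put $h(v)=\sigma+\mathrm{depth}(v)$. A *segment of order* $t\ge0$ is a path of $2^t$ edges that runs toward the root from a node $v$ with $h(v)$ divisible by $2^t$. The segments of order 0 are the edges of $T$. Every other segment consists of two segments of the next lower order, its *halves*.

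**Lemma 4.1.** *Some shift gives fewer than $2n$ segments. For any shift, each $P_i$ is a union of $O(\log n)$ segments.*

**Proof.** Let $R$ be the least power of two with $R\ge n$, and average over $\sigma=0,\dots,R-1$. For a given nonroot node $v$ and $2^t<n$, a fraction $2^{-t}$ of these shifts make $h(v)$ divisible by $2^t$. The average number of segments is thus at most $(n-1)\sum_t2^{-t}<2n$.

The path $P_i$ consists of at most two paths running toward the root. On each, $h$ ranges over an interval of length less than $n$. The maximal subintervals of the form $[z2^t,(z+1)2^t]$, with $z$ an integer, cover this interval, and there are at most two of each length. Each corresponds to a segment. □

Trying all shifts and walking along all paths takes $O(nm\log n)$ time.

Let $K$ be the set of segments, and define $D$ on $V=K\cup(E\setminus T)$. Each segment of positive order has cost zero and arcs to its two halves. Each $i\in E\setminus T$ has arcs to the $O(\log n)$ segments that form $P_i$. Each $j\in E$ has cost $g_j$. The graph $D$ is acyclic and has size $O(m\log n)$.

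**Lemma 4.2.** *The solution $x^*$ of CCC on $D$ yields an optimal solution of IST in $O(m)$ time. It has at most $n-1$ levels, and $K$ is a core.*

**Proof.** A feasible solution of CCC restricts to a feasible solution of IST, by transitivity. Conversely, a feasible solution of IST extends to one of CCC by giving each segment the largest value of its edges. So $x^*$ minimizes $\sum_j g_j(x_j)$ under the constraints of IST.

Replace $x_j^*$ by $\min\{x_j^*,c_j\}$ for $j\in T$, and by $\max\{x_j^*,c_j\}$ for $j\in E\setminus T$. The result is feasible, and its true cost is $\sum_j g_j(x^*_j)$. It is optimal because $g_j(t)\le f_j(t-c_j)$ for all $t$.

Every node of $V\setminus T$ has a nondecreasing cost and at least one outgoing arc. Its value in $x^*$ equals the largest value among its out-neighbors, for otherwise it could be lowered at no extra cost. Since $D$ is acyclic, every level contains an edge of $T$. Finally, every arc has its head in $K$. □

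## 5. SOLVING A SEQUENCE OF CLOSURE PROBLEMS

In this section $D$ is any graph of size $M$, and $K$ is a core with $k$ nodes.

**Lemma 5.1.** *Suppose that weight vectors $w^1\le\dots\le w^q$ arrive one at a time. A final flow for each can be found before the next arrives, in $O((k+q)M\log M)$ total time and $O(M)$ space. The same holds if $w^1\ge\dots\ge w^q$.*

**Proof.** Reversing all arcs and negating the weights reverses the residual graph and negates the excesses. It therefore suffices to treat increasing weights.

We keep a flow and integer labels $d$, both initially zero, such that

$$
d(v)\le d(v')+1\ \text{ on every residual arc }(v,v'),\qquad d(v)=0\ \text{ whenever }\mathrm{ex}(v)<0. \tag{1}
$$

Increasing the weights preserves (1). Call a residual arc $(v,v')$ *admissible* if $d(v)=d(v')+1$. We also keep a forest of admissible arcs, initially empty. Each node has a fixed list of the residual arcs that could ever leave it.

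For each weight vector, take the nodes $s$ in turn. While $\mathrm{ex}(s)>0$ and $d(s)\le2k$, find the root $r$ of $s$ and perform the first applicable step.

- **Augment.** If $\mathrm{ex}(r)<0$, send along the forest path from $s$ to $r$ the minimum of $\mathrm{ex}(s)$, $-\mathrm{ex}(r)$, and the capacities on the path. Cut the saturated arcs.
- **Link.** Resume the scan of the list of $r$. If an admissible arc is found, add it to the forest.
- **Relabel.** If the list is exhausted, cut the forest arcs entering $r$, increase $d(r)$ by 1, and reset the scan.

*Correctness.* An augmentation moves two excesses toward zero and changes no others. The residual arcs it creates are reverses of admissible arcs, so they satisfy (1) and are not admissible. Nor can raising $d(v')$ make an arc $(v,v')$ admissible, by (1). Hence an arc can become admissible only when its tail is relabeled. An exhausted list thus contains no admissible arc, and relabeling preserves (1).

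After the pass, every node of positive excess has label greater than $2k$. A simple residual path has at most $2k$ arcs, since each arc meets $K$ and each node lies on at most two arcs of the path. By (1), the flow is final.

*Run time.* We always have $d(r)\le d(s)\le 2k$, so each node is relabeled at most $2k+1$ times. An arc is cut only when it ceases to be admissible. Between relabelings of a node, its list is therefore scanned once and each of its arcs is linked at most once. Altogether there are $O(kM)$ scanning steps, links, cuts, and relabelings. An augmentation that cuts no arc brings an excess to zero, which happens at most $|V|$ times per weight vector.

Store the forest in dynamic trees, with residual capacities as values. In place of infinite capacity use $1+\sum_v|w^1(v)|$. This is never reached, since the total amount sent is at most the initial total deficit. The flow on a forest arc can then be read from its value. Including the output of each flow, we perform $O((k+q)M)$ operations of cost $O(\log M)$. □

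Let $\theta$ be the *median* of $x^*$ on $K$, meaning the $\lceil k/2\rceil$-th smallest of these $k$ values. To *probe* $\lambda$ is to compute $H_\lambda$. The probe is *low* if $\lambda<\theta$, and *high* otherwise. Although $\theta$ is unknown, the result reveals which case holds: by Lemma 3.2, the probe is low exactly when $|H_\lambda\cap K|>k/2$.

**Lemma 5.2.** *Suppose that $q$ probes arrive one at a time, the low ones in increasing order and the high ones in decreasing order. They can be answered in $O((k+q)M\log M)$ total time.*

**Proof.** Keep two runs of Lemma 5.1. The increasing run *owns* the low probes, and the decreasing run owns the high ones. A new $\lambda$ may belong to either, so we save both states, give $w_\lambda$ to both runs, and alternate their machine steps.

When one run finishes, Lemma 3.1 gives $H_\lambda$ and thus identifies the owner. Let the owner finish if it has not already done so, and restore the other run to its saved state. The weights given to the other run may have broken its monotonicity, but in that case it cannot be the owner, and we simply do not start it.

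The discarded work is at most the owner's work plus one step. The retained work of each run is an execution of Lemma 5.1 on a monotone sequence. Saving, restoring, and finding $H_\lambda$ add $O(M)$ time per probe. □

## 6. THE MEDIAN ALGORITHM

The following procedure computes $x^*$ on a slice $(W,a,b)$. By Lemma 3.3(i), the slice is itself an instance of CCC, with core $K\cap W$. The probes and the median $\theta$ refer to this instance throughout the call. The initial call is on $(V,l,u)$.

**Procedure Median** $(W,a,b)$

*Step 0.* Set $U:=W$.

*Step 1.* If $a=b$, go to Step 3. Otherwise find the least integer minimizer $\mu$ of $\sum_{v\in U}g_v$ on $[a,b]$.

*Step 2.* For $\lambda=\mu-1$ and then $\lambda=\mu$, probe $\lambda$ if it currently satisfies $a\le\lambda<b$.

- If the probe is low, set aside $(U\setminus H_\lambda,\,a,\,\lambda)$. Put $U:=U\cap H_\lambda$ and $a:=\lambda+1$.
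- If it is high, set aside $(U\cap H_\lambda,\,\lambda+1,\,b)$. Put $U:=U\setminus H_\lambda$ and $b:=\lambda$.

Return to Step 1.

*Step 3.* Output $x^*_v=a$ for all $v\in U$. Call Median on each triple set aside whose node set is nonempty.

**Theorem 6.1.** *If an instance of CCC has size $M$, a given core of $k$ nodes, and $p$ levels, then Median finds $x^*$ in $O(kM\log M)$ time plus at most $2p-1$ minimizations.*

**Proof.** By Lemma 3.2, $(U,a,b)$ remains a slice with $a\le\theta\le b$, and every nonempty triple set aside is a slice. So the output is correct, and each call outputs exactly one level.

Call an execution of Steps 1 and 2 a *round*. A round replaces $[a,b]$ by one of

$$
[a,\mu-1],\qquad[\mu,\mu],\qquad[\mu+1,b].
$$

In the middle case it is the last round of the call. In the other cases it sets aside a nonempty slice, by Lemma 3.3(ii). The number of rounds in a call is therefore at most one more than the number of calls it makes. There are $p$ calls in all, and hence at most $p+(p-1)$ rounds.

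Consider a call on a graph of size $M'$ with $k'$ core nodes. It has at most $k'$ levels, so it makes at most $k'$ rounds and $2k'$ probes. Its low probes increase and its high probes decrease. By Lemma 5.2 it takes $O(k'M'\log M)$ time, apart from minimizations and recursive calls.

The slices it sets aside are disjoint. Each lies strictly on one side of the median, so it has at most $k'/2$ core nodes. The calls at recursion depth $t$ thus have total size at most $M$, and each has at most $k/2^t$ core nodes. Summing over $t$ gives $O(kM\log M)$. □

**Proof of Theorem 1.1.** Apply Theorem 6.1 to the graph of §4. By Lemmas 4.1 and 4.2, $k<2n$, $p\le n-1$, and $M=O(m\log n)$. Since $m\le n^2$, we have $\log M=O(\log n)$. □

## 7. COMPLEXITY ISSUES AND REFINEMENTS

The minimizer $\mu$ is the least integer $\lambda\in[a,b)$ with $w_\lambda(U)\ge0$, or $b$ if there is none. Binary search finds it with $O(\log C)$ evaluations of a sum. If each such evaluation counts as one step, the minimizations contribute the term $O(n\log C)$ of Hochbaum's bound.

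### 7.1. Weighted Absolute and Quadratic Deviations

Let $f_j(t)=\omega_j|t|$ or $f_j(t)=\omega_jt^2$, with $\omega_j\ge0$. Then $w_\lambda(U)$ is affine in $\lambda$ between consecutive edge weights. After the weights are sorted once, a minimization needs a binary search among them, followed by solving one linear inequality and rounding. This takes $O(m\log n)$ time. With rounding as a unit-time operation, these cases are solved in $O(nm\log^2 n)$ time, independently of $C$.

### 7.2. Evaluating Sums Term by Term

If sums must be evaluated term by term, an exact minimization may cost $O(m\log C)$, both here and in Hochbaum's $\lambda^*$-step. A small change keeps the total run time to $O(nm\log^2 n+m\log C)$ in this model.

Assume $C\ge1$ and put $\Lambda=\lceil\log_2(C+1)\rceil$. In a call with $k$ core nodes, stop each binary search after at most $\lceil\Lambda/\sqrt{kn}\rceil$ halvings, at an interval $[a',b']\ni\mu$. Then probe $a'-1$ and $b'$. By Lemma 3.3(ii), each round is of one of two kinds.

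- It sets aside a nonempty slice. There are fewer than $k$ such rounds, and their searches evaluate $O((k+\Lambda\sqrt{k/n})|W|)$ terms.
- It keeps $U$ and replaces $[a,b]$ by $[a',b']$. There are at most $\sqrt{kn}+1$ such rounds. Their halvings are permanent, so over the whole algorithm these searches evaluate each $g_v$ only $O(\Lambda)$ times.

The probes of a call of size $M'$ take $O(\sqrt{kn}\,M'\log n)$ time. Both this bound and the count in the first case decrease geometrically with the recursion depth, which gives the stated total.

### 7.3. A Sparser Reformulation

Alon and Schieber (1987) consider an $n$-node tree whose nodes carry elements of a semigroup. They show that, after $O(n)$ preprocessing using only the semigroup operation on these elements, the product along any path is obtained from $O(\alpha(n))$ stored elements. Here $\alpha$ is the inverse Ackermann function.

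Subdivide each edge $j$ of $T$ by a node carrying $\{j\}$, let the other nodes carry $\emptyset$, and take union as the operation. Run the preprocessing symbolically, recording each union of two nonempty sets as a node with arcs to its operands. These $O(n)$ nodes can replace the segments of positive order in §4, and the proof of Lemma 4.2 is unchanged. The size becomes $O(m\,\alpha(n))$. With this one further citation, Theorem 6.1 solves IST in $O(nm\,\alpha(n)\log n)$ time plus fewer than $2n$ minimizations.
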